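\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\IKL}{I_{\mathrm{KL}}}
\newcommand{\BSC}{\mathrm{BSC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}
\title{The Price of Bias in Path Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2019, Abbe and Boix-Adser\`a \cite{AB19} showed that, for uniform spins on a series-parallel graph, the Chi-squared information between the two terminals is at most the sum of the informations carried by the individual paths. They observed that this can fail for biased spins, and asked whether the inequality can be repaired, for instance by additional factors.

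This note determines how large such factors must be. Let $r>1$ be the prior odds of a spin. For every $r$, however close to $1$, each path must be charged at least $r^{3/2}$ per vertex for the Shannon information, and at least $r^2$ per vertex for the Chi-squared information. The examples are paths with parallel edges, and on these graphs both factors are also sufficient.

For the Shannon information we prove a matching subadditivity theorem on all series-parallel multigraphs, with arbitrary finite-output channels, when $r\ge 99$. In this range the optimal factor is therefore exactly $r^{3/2}$. For the remaining $r>1$ it lies between $r^{3/2}$ and $4r^{3/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Synchronization with biased spins}

Let $G$ be a finite graph with two terminals $u\ne v$. As in \cite{AB19}, parallel edges are allowed. The vertices carry independent spins $X_i\in\{+1,-1\}$ with law
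\[
\pi_+=1-\delta,\qquad \pi_-=\delta,\qquad 0<\delta<1/2 .
\]
For each edge $e=(i,j)$ we observe the output $Y_e$ of a channel $Q_e$ with input $X_iX_j$. The channels act independently and have finite output alphabets. We describe the prior by its odds and its Bhattacharyya coefficient,
\[
r=\frac{1-\delta}{\delta},\qquad b=2\sqrt{\delta(1-\delta)} .
\]
Both would equal $1$ for uniform spins.

Write $Q_e(y|s)=\bar Q_e(y)(1+s\,\theta_e(y))$, where $\bar Q_e$ is the output law under a uniform input and $|\theta_e|\le 1$. The Chi-squared information of the channel under a uniform input is
\[
\gamma_e=\sum_y \bar Q_e(y)\,\theta_e(y)^2 .
\]
A channel is \emph{symmetric} if an involution of its outputs exchanges $Q_e(\cdot|+1)$ and $Q_e(\cdot|-1)$.

Let $\cP_G$ be the set of self-avoiding paths from $u$ to $v$. Paths through different parallel edges are distinct. For $P\in\cP_G$, let $|P|$ be its number of \emph{vertices}, and let $\gamma(P)=\prod_{e\in E(P)}\gamma_e$. For a subgraph $H$ we abbreviate
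\[
I(H)=I(X_u;X_v\mid Y_{E(H)}),\qquad I\in\{I_2,\IKL\}.
\]
This is the Chi-squared or the Shannon (KL) mutual information of the posterior law of $(X_u,X_v)$, averaged over the observations. Logarithms are natural.

A graph is \emph{series-parallel} if it is built from single edges by series and parallel compositions at the terminals. A \emph{multipath} is a path from $u$ to $v$ in which each edge has been replaced by a nonempty bundle of parallel edges. Multipaths are series-parallel.

\subsection{Main results}

For uniform spins, the main theorem of \cite{AB19} says that $I_2(G)\le\sum_{P\in\cP_G}I_2(P)$ on every series-parallel graph, whatever the channels. We measure the cost of extending it to biased spins as follows.

\begin{definition}
Fix $\delta$, an information $I\in\{I_2,\IKL\}$, and a class of graphs. A factor $\lambda>0$ is admissible if there is $C<\infty$ such that, for all graphs in the class and all edge channels,
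\begin{equation}\label{eq:admissible}
I(G)\le C\sum_{P\in\cP_G}\lambda^{|P|}\,I(P).
\end{equation}
\end{definition}

Our first result shows that any bias forces a loss that is exponential in the length of the paths.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\delta<1/2$. On multipaths, every admissible factor for $\IKL$ is at least $r^{3/2}$, and every admissible factor for $I_2$ is at least $r^2$.
\end{theorem}

The second result is a subadditivity theorem that attains these factors.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\delta<1/2$ and let $G$ be series-parallel. Suppose that at least one of the following holds:
\begin{center}
(a) $\delta\le 1/100$;\qquad (b) $G$ is a multipath;\qquad (c) all channels are symmetric.
\end{center}
Then
\begin{equation}\label{eq:upper}
\IKL(G)\;\le\;\sum_{P\in\cP_G} b^{|P|}\gamma(P)\;\le\;2\sum_{P\in\cP_G}\big(r^{3/2}\big)^{|P|}\,\IKL(P).
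\end{equation}
In case (b) we also have $I_2(G)\le\sum_{P\in\cP_G}(r^2)^{|P|}I_2(P)$. In case (c), the factor $r^{3/2}$ in \eqref{eq:upper} can be replaced by the smaller factor $b^{-3}$.
\end{theorem}

\begin{corollary}\label{cor:exact}
On multipaths, the least admissible factors for $\IKL$ and $I_2$ are $r^{3/2}$ and $r^2$, for every $0<\delta<1/2$. On series-parallel graphs, the infimum $\Lambda(\delta)$ of the admissible factors for $\IKL$ satisfies
\[
\Lambda(\delta)=r^{3/2}\quad\text{for }0<\delta\le\tfrac1{100},
\qquad\qquad
r^{3/2}\le\Lambda(\delta)\le 4r^{3/2}\quad\text{for }0<\delta<\tfrac12 .
\]
\end{corollary}

The theorem for uniform spins makes no distinction between symmetric and asymmetric channels. With biased spins the two behave differently. At $\delta=\frac12-x$, symmetric channels cost at most $b^{-3}=1+6x^2+O(x^4)$ per vertex for $\IKL$, while general channels cost at least $r^{3/2}=1+6x+O(x^2)$.

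Finally, for the Chi-squared information the failure is not confined to small values.

\begin{proposition}\label{prop:zeroone}
For every $0<\delta<1/2$ there are multipaths $G_k$ with symmetric channels such that $I_2(G_k)\to1$ and $\sum_{P\in\cP_{G_k}}I_2(P)\to0$.
\end{proposition}

\subsection{Comparison to previous results}

\paragraph{Comparison to \cite{AB19}.}
Subadditivity of information was proved for broadcasting on trees in \cite{EKPS}. For uniform spins it was extended to all graphs with symmetric channels in \cite{AB20}, and to series-parallel graphs with all channels in \cite{AB19}. Section~4 of \cite{AB19} exhibits two parallel edges on which the Chi-squared inequality fails at $\delta=0.2$, and poses the question studied here. That example rules out $C=\lambda=1$ at one value of the bias. Theorem~\ref{thm:lower} rules out every constant and every subexponential correction at every bias, and gives the exact exponential rate in the cases listed in Corollary~\ref{cor:exact}. Our proof of Theorem~\ref{thm:upper} uses the series-parallel induction of \cite{AB19}, applied to different quantities.

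\paragraph{Comparison to \cite{PW20}.}
The percolation bound of Polyanskiy and Wu allows arbitrary independent labels and arbitrary graphs. It implies $\IKL(G)\le\sum_P2^{|P|}\gamma(P)$; see Appendix~\ref{app:cor}. Together with our estimate for a single path, this makes $r^2+r$ admissible on all graphs. Under the hypotheses of Theorem~\ref{thm:upper}, the vertex weight $2$ in this sum drops to $b<1$. No smaller weight is possible, as a path of noiseless edges shows (Lemma~\ref{lem:rigid}).

\paragraph{Comparison to results on trees.}
The Bhattacharyya coefficient is used as a potential in \cite{ACGP} for trees with side information, where each vertex contributes the coefficient of its side channel. Our vertex weight $b$, and the quantity $\Gamma$ of Section~\ref{sec:upper}, follow that idea. The additional difficulty here comes from cycles with asymmetric channels. For broadcasting on trees, a small enough asymmetry leaves the Kesten--Stigum threshold unchanged \cite{BCMR}. Path subadditivity for synchronization has no such stability.

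\section{The lower bound: amplifying the bias}

The construction has two parts. We first treat very strong biases, losing logarithmic factors (Section~\ref{sec:strong}). We then use asymmetric channels to simulate one strongly biased spin by many weakly biased ones (Section~\ref{sec:amplify}). This extends the example to every bias and makes the logarithmic losses negligible. Elementary facts about $2\times2$ tables are collected in Appendix~\ref{app:tables}.

\subsection{Strongly biased spins}\label{sec:strong}

Let $\BSC$ denote the binary symmetric channel with flip probability $1/4$, so that $\theta=\pm1/2$. A single path of such edges transmits little through biased spins.

\begin{lemma}\label{lem:weakpath}
Let $P$ be a path of $\BSC$ edges on vertices $1,\dots,n$. Let the spins be independent, with $\sigma_i=\PP[X_i=1]\PP[X_i=-1]>0$. Then
\[
\IKL(P)\le I_2(P)\le 64^{n-1}\,\sigma_1\sigma_n\prod_{1<i<n}\sigma_i^2 .
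\]
\end{lemma}

\begin{proof}
Fix the outputs. The posterior of $(X_1,X_n)$ is proportional to the matrix $T=\Pi_1K_1\Pi_2\cdots K_{n-1}\Pi_n$, where $\Pi_i$ is the diagonal matrix of the prior of $X_i$ and $(K_i)_{ac}=1+\theta_iac$. Since $\det K_i=4\theta_i$, we have $|\det T|=2^{n-1}\prod_i\sigma_i$. Every entry of $K_i$ is at least $1/2$. Hence the product of the two row sums of $T$ is at least $4^{-(n-1)}\sigma_1$, and the product of the two column sums is at least $4^{-(n-1)}\sigma_n$. Now apply Proposition~\ref{prop:table}.
\end{proof}

On the other hand, a bundle of logarithmic size acts like a noiseless edge.

\begin{lemma}\label{lem:rigid}
Let $G$ be a multipath on $n$ vertices. Suppose that each consecutive pair is joined either by a noiseless edge or by a bundle of $N=\lceil 4n\ln(1/\delta)\rceil$ $\BSC$ edges. Along any sequence in which $\delta^n\to0$ and the number of $\BSC$ bundles stays bounded, $I_2(G)\to1$. If $n$ is even, then also
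\[
\IKL(G)\ge(\ln2-o(1))\binom{n}{n/2}\big(\delta(1-\delta)\big)^{n/2}.
\]
\end{lemma}

\begin{proof}
Each $\BSC$ edge contributes $\pm\ln3$ to the log-likelihood ratio in favor of its true input, with mean $\frac12\ln3>\frac12$. Let $\mathcal E$ be the event that in every $\BSC$ bundle these contributions add up to at least $N/2$. This event is independent of $X$. Since $N\to\infty$, the law of large numbers gives $\PP[\mathcal E]\to1$.

Put $\tau=\delta^n$, and normalize the likelihood to be $1$ at $X$ and $-X$. These two configurations then have posterior weights $A$ and $A'$ equal to their prior probabilities, so $A,A'\ge\tau$. On $\mathcal E$, all other configurations together have weight at most $e^{-N/2}\le\tau^2\le\tau\min(A,A')$. The configurations $X$ and $-X$ lie in opposite cells of the table of the terminal spins. By Proposition~\ref{prop:table}, the Chi-squared information of this table is at least
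\[
\left(\frac{AA'(1-\tau^2)}{AA'(1+\tau)^2}\right)^2=1-o(1).
\]
If $X$ has exactly $n/2$ spins of each sign, then $A=A'$. The normalized table is then within $O(\tau)$ of the uniform law on two opposite cells, so its Shannon information is $\ln 2-o(1)$.
\end{proof}

\subsection{Reduction from strong bias to weak bias}\label{sec:amplify}

\begin{lemma}\label{lem:amplify}
Suppose that \eqref{eq:admissible} holds on all multipaths at odds $r$, with constants $C$ and $\lambda$. Then for every integer $k\ge1$ it holds on all multipaths at odds $r^k$, with constants $C$ and $\lambda^k$.
\end{lemma}

\begin{proof}
Let $G'$ be a multipath on $n$ vertices, with spins of odds $r^k$. Build a multipath $G$, with spins of odds $r$, by replacing each vertex with a \emph{block}: a path on $k$ vertices. Each bundle of $G'$ now joins the last vertex of one block to the first vertex of the next. The $z=n(k-1)$ edges inside the blocks carry the Z-channel with outputs $\{0,1\}$ given by
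\[
Q(1|+1)=\varepsilon,\qquad Q(1|-1)=0 .
\]
Paths $P\in\cP_G$ correspond bijectively to paths $P'\in\cP_{G'}$. Each $P$ has $nk$ vertices and contains all $z$ of the new edges.

Let $\mathcal A$ be the event that all new edges output $1$. Then
\[
\PP[\mathcal A]=\varepsilon^z(\pi_+^k+\pi_-^k)^n .
\]
Given $\mathcal A$, the spins are constant on each block, and the block values are independent with odds $r^k$. Thus the conditional model is the model on $G'$, and
\[
I(G)\ge\PP[\mathcal A]\,I(G').
\]

Now fix $P$. The probability that a given set of $j\ge1$ new edges output $0$ and the others output $1$ is at most $\varepsilon^{z-j}$. The output $0$ has $|\theta|=\varepsilon/(2-\varepsilon)\le\varepsilon$. By Propositions~\ref{prop:table} and~\ref{prop:series}, the posterior information on a path is at most $\prod_e\theta_e^2$, which is here at most $\varepsilon^{2j}$. Therefore
\[
I(P)\le\PP[\mathcal A]\,I(P')+2^z\varepsilon^{z+1}.
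\]
Apply \eqref{eq:admissible} to $G$, divide by $\PP[\mathcal A]$, and let $\varepsilon\to0$. This gives $I(G')\le C\sum_{P'}\lambda^{kn}I(P')$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lower})]
Let $\lambda$ be admissible with constant $C$, and fix an even $n$. Put $\delta_k=1/(1+r^k)$. Let $G_k$ be the multipath on $n$ vertices, with bias parameter $\delta_k$, whose bundles all consist of $N_k=\lceil4n\ln(1/\delta_k)\rceil=O(k)$ $\BSC$ edges. It has $N_k^{n-1}$ paths. Lemmas~\ref{lem:amplify} and~\ref{lem:weakpath} give
\[
I(G_k)\le C\lambda^{kn}\big(64N_k\delta_k^2\big)^{n-1}.
\]
By Lemma~\ref{lem:rigid}, for large $k$ we have $I_2(G_k)\ge\frac12$ and $\IKL(G_k)\ge\frac12\delta_k^{n/2}$. Take $k$-th roots and let $k\to\infty$, so that $\delta_k^{1/k}\to1/r$. We obtain
\[
1\le\lambda^nr^{-2(n-1)}\quad\text{for }I_2,
\qquad\qquad
r^{-n/2}\le\lambda^nr^{-2(n-1)}\quad\text{for }\IKL .
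\]
That is, $\lambda\ge r^{2-2/n}$ and $\lambda\ge r^{3/2-2/n}$ respectively. Let $n\to\infty$.
\end{proof}

\subsection{An example with symmetric channels}

\begin{proof}[Proof (of Proposition~\ref{prop:zeroone})]
Take two paths of noiseless edges, each on $k$ vertices, and join them end to end by a bundle of $N=\lceil8k\ln(1/\delta)\rceil$ $\BSC$ edges. Lemma~\ref{lem:rigid} gives $I_2(G_k)\to1$.

Given the outputs of the noiseless edges, each of the two blocks is known up to a sign. Let $\sigma_i$ be the product of the posterior probabilities of the two possibilities for block $i$. Then $\sigma_1,\sigma_2$ are independent and at most $1/4$. Summing over the $2^{k-1}$ outputs of a block gives
\[
\EE\sigma_i\le\tfrac12\,\EE\sqrt{\sigma_i}=\tfrac12\cdot2^{k-1}(\pi_+\pi_-)^{k/2}=b^k/4 .
\]
Lemma~\ref{lem:weakpath}, applied conditionally with $n=2$, gives $I_2(P)\le64\,\EE\sigma_1\EE\sigma_2\le4b^{2k}$ for each path. There are $N=O(k)$ paths and $b<1$, so the sum tends to $0$.
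\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

With uniform spins, a two-terminal network is itself a channel on $X_uX_v$. With biased spins it also gives information about $X_u$ and $X_v$ separately. We remove this information by taking geometric means of likelihoods. What remains resembles a channel on $X_uX_v$, except that its two output measures can have different total masses. The proof shows that this imbalance is paid for by the mass that is lost.

For an output $y$ of $G$, let $Z(y)$ be the table $Z_{ac}(y)=\PP[Y=y\mid X_u=a,X_v=c]$. As in Appendix~\ref{app:tables}, put
\[
F_+=\sqrt{Z_{++}Z_{--}},\quad F_-=\sqrt{Z_{+-}Z_{-+}},\quad
S=\frac{F_++F_-}2,\quad D=\frac{F_+-F_-}2,\quad t=\frac DS,\quad \psi=\frac{D^2}S .
\]
For probability vectors, let $B(p,q)=\sum_y\sqrt{p(y)q(y)}$. This affinity is jointly concave, multiplicative on products, and does not decrease when we pass to marginals. Define
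\[
p_\pm=\sum_yF_\pm,\qquad
M=\max(p_+,p_-)\le1,\qquad
\Delta=\sum_yD=\frac{p_+-p_-}{2},\qquad
\Psi=\sum_y\psi .
\]

We need one more quantity. Split $y=(y',y_u)$, where $y_u$ lists the outputs of the edges at $u$. The law $Z^0_c$ of $y'$ given $X_v=c$ does not depend on $X_u$. Write $Z_{ac}(y)=Z_c^0(y')L_{ac}(y_u|y')$ and $\mu(y')=\sqrt{Z^0_+(y')Z^0_-(y')}$. For $a=\pm1$, define
\begin{equation}\label{eq:Gamma}
\Gamma_a=B(Z^0_+,Z^0_-)-B(Z_{a+},Z_{a-})=\sum_{y'}\mu(y')\big(1-B(L_{a+},L_{a-})\big),
\end{equation}
omitting terms with $\mu(y')=0$, and let $\Gamma=\max_a\Gamma_a$. This measures what the edges at $u$ reveal about $X_v$ when $X_u$ is known.

For a single edge $e$, since $1-\sqrt{1-\theta^2}\le\theta^2$,
\begin{equation}\label{eq:edge}
\Psi=\gamma_e,\qquad\Gamma\le\gamma_e,\qquad\Delta=0,\qquad M=1 .
\end{equation}
In the next two lemmas, subscripts $1$ and $2$ refer to the graphs $G_1$ and $G_2$.

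\begin{lemma}\label{lem:parallel}
If $G$ is the parallel composition of $G_1$ and $G_2$, then
\[
\Psi\le M_2\Psi_1+M_1\Psi_2+2\Delta_1\Delta_2,\qquad
\Gamma\le\Gamma_1+\Gamma_2,\qquad
|\Delta|\le M_2|\Delta_1|+M_1|\Delta_2|,\qquad
M\le M_1M_2 .
\]
\end{lemma}

\begin{proof}
The likelihood tables multiply entrywise. Hence $F_\pm$, $p_\pm$, and both affinities in the middle of \eqref{eq:Gamma} are multiplicative. The last three inequalities follow from the identity $x_1x_2-y_1y_2=(x_1-y_1)x_2+y_1(x_2-y_2)$ and the definition of $M$.

For the first, note that $\psi=S_1S_2(t_1+t_2)^2/(1+t_1t_2)$, with $0/0=0$. For $x,y\in[-1,1]$ we have $|x+y|\le1+xy\le2$, so
\[
\frac{(x+y)^2}{1+xy}=(x+y)^2(1-xy)+x^2y^2\,\frac{(x+y)^2}{1+xy}\le x^2+y^2+2xy-x^3y-xy^3 .
\]
Sum this against $S_1S_2$. Using $\sum S_it_i=\Delta_i$ and $|\sum S_it_i^3|\le\sum S_it_i^2=\Psi_i$, we get
\[
\Psi\le\Big(\sum S_2+|\Delta_2|\Big)\Psi_1+\Big(\sum S_1+|\Delta_1|\Big)\Psi_2+2\Delta_1\Delta_2 .
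\]
Finally, $\sum S_i+|\Delta_i|=M_i$.
\end{proof}

For two single edges, the first inequality is the subadditivity lemma of \cite{AB19}. The next lemma controls the new term $2\Delta_1\Delta_2$.

\begin{lemma}\label{lem:series}
If $G$ is the series composition of $G_1$, with terminals $u,x$, and $G_2$, with terminals $x,v$, then
\[
\Psi\le b\,\Psi_1\Psi_2,\qquad
\Gamma\le b\,\Gamma_1\Psi_2,\qquad
\Delta^2\le\frac{4b^2}{1-b}\,(1-M)\,\Gamma_1\Psi_2 .
\]
\end{lemma}

\begin{proof}
The table of $G$ is the matrix product $Z_1\diag(\pi)Z_2$, so the first inequality follows from Proposition~\ref{prop:series}.

\smallskip
\textit{(Step 1) The bound on $\Gamma$.}
Here $y'=(y_1',y_2)$. Fix $y'$ with $\mu=\mu(y')>0$, and consider the table
\[
R_{\xi c}=\pi_\xi\,(Z_1^0)_\xi(y_1')\,(Z_2)_{\xi c}(y_2),
\]
where $\xi$ is the value of $X_x$. Its column sums are $Z_c^0(y')$, and $F_\pm(R)=\frac b2\mu_1F_\pm(Z_2)$. Hence, by \eqref{eq:margins},
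\begin{equation}\label{eq:mu}
\mu\ge b\,\mu_1S_2 .
\end{equation}
The law $L_{ac}$ is the mixture of $(L_1)_{a+}$ and $(L_1)_{a-}$ whose weights form the normalized column $c$ of $R$. Put
\[
h_a(y')=1-B(L_{a+},L_{a-}),\qquad g_a(y_1')=1-B\big((L_1)_{a+},(L_1)_{a-}\big).
\]
Conditional laws given null events may be chosen arbitrarily. Lemma~\ref{lem:mixture} gives
\begin{equation}\label{eq:pointwise}
h_a\le\Big(\frac{b\,\mu_1D_2}{\mu}\Big)^2g_a .
\end{equation}
By \eqref{eq:mu} and \eqref{eq:pointwise}, $\mu h_a\le b\,\mu_1g_a\,\psi_2$. Summing over $y'$ proves $\Gamma\le b\,\Gamma_1\Psi_2$.

We also take the square root of \eqref{eq:pointwise}. Since $\sum\mu_1\le1$ and $\sum S_2\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:L1}
\sum_{y'}\mu\sqrt{h_a}\le b\sum_{y_1'}\mu_1\sqrt{g_a}\,\sum_{y_2}|D_2|\le b\sqrt{\Gamma_1\Psi_2}.
\end{equation}

\smallskip
\textit{(Step 2) An upper bound on the imbalance.}
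Let $B_e=B(Q_e(\cdot|+1),Q_e(\cdot|-1))$ and $\omega=1-\prod_{e\ni u}B_e$. Fix $y'$, and consider the unit vectors $\phi_{ac}=\sqrt{L_{ac}}$. Put
\[
d_+=\|\phi_{++}-\phi_{--}\|,\qquad d_-=\|\phi_{+-}-\phi_{-+}\|,
\qquad\text{so that}\qquad p_\pm=\sum_{y'}\mu\,\big(1-d_\pm^2/2\big).
\]
Each $L_{ac}$ is a mixture of product laws $\bigotimes_{e\ni u}Q_e(\cdot|s_e)$. Any two such products have affinity at least $1-\omega$, and by concavity so do any two mixtures. Thus $d_\pm\le\sqrt{2\omega}$. The triangle inequality gives
\[
|d_+-d_-|\le\|\phi_{++}-\phi_{+-}\|+\|\phi_{--}-\phi_{-+}\|=\sqrt{2h_+}+\sqrt{2h_-}.
\]
Therefore, by \eqref{eq:L1},
\begin{equation}\label{eq:drift}
|\Delta|\le\frac14\sum_{y'}\mu\,(d_++d_-)\,|d_+-d_-|
\le\sqrt\omega\sum_{y'}\mu\big(\sqrt{h_+}+\sqrt{h_-}\big)
\le2b\sqrt{\omega\,\Gamma_1\Psi_2}.
\end{equation}

\smallskip
\textit{(Step 3) A lower bound on the lost mass.}
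Both $p_+=B(Z_{++},Z_{--})$ and $p_-=B(Z_{+-},Z_{-+})$ compare a law with $X_u=+1$ to a law with $X_u=-1$. We bound them by passing to the marginal of $y_u$. In a series composition $v$ is not adjacent to $u$, so the neighbors of $u$ have independent spins of law $\pi$.

For a neighbor $j$, merge the edges between $u$ and $j$ into one channel $\bar Q(y)(1+s\theta(y))$, with affinity $B_j=\sum\bar Q\sqrt{1-\theta^2}$. Given $X_u=\pm1$, its output has law $\bar Q\,(1\pm(1-2\delta)\theta)$. Since $(1-2\delta)^2=1-b^2$, these two laws have affinity
\[
\sum_y\bar Q\sqrt{b^2+(1-b^2)(1-\theta^2)}\le b+(1-b)B_j .
\]
Here we bounded the convex function $\zeta\mapsto\sqrt{b^2+(1-b^2)\zeta^2}$ by its chord on $[0,1]$. For $\alpha,\beta\in[0,1]$,
\[
(b+(1-b)\alpha)(b+(1-b)\beta)=b+(1-b)\alpha\beta-b(1-b)(1-\alpha)(1-\beta)\le b+(1-b)\alpha\beta .
\]
Multiplying over the neighbors gives $M\le b+(1-b)\prod_jB_j=1-(1-b)\omega$. So $\omega\le(1-M)/(1-b)$, and \eqref{eq:drift} yields the last inequality of the lemma.
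\end{proof}

For $\kappa\ge1$, define the weighted path sum
\[
w_\kappa(G)=\sum_{P\in\cP_G}(\kappa b)^{|P|-2}\,\gamma(P).
\]

\begin{proposition}\label{prop:induction}
Let $\kappa=\max\{1,4b/(1-b)\}$. For every series-parallel graph and all edge channels, $w=w_\kappa(G)$ satisfies
\[
\Psi\le w,\qquad\Gamma\le w,\qquad\Delta^2\le(1-M)\,w .
\]
\end{proposition}

\begin{proof}
We use induction on the number of edges, starting from \eqref{eq:edge}.

(Case 1) $G$ is a series composition. Then $w=\kappa b\,w_1w_2$. All three bounds follow from Lemma~\ref{lem:series}, because $\kappa b$ is at least both $b$ and $4b^2/(1-b)$.

(Case 2) $G$ is a parallel composition. Then $w=w_1+w_2$, and we apply Lemma~\ref{lem:parallel}. The bound on $\Gamma$ is immediate. Next,
\[
2|\Delta_1\Delta_2|\le2\sqrt{(1-M_1)w_1\,(1-M_2)w_2}\le(1-M_2)w_1+(1-M_1)w_2,
\]
which gives $\Psi\le w_1+w_2$. Finally,
\begin{align*}
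\Delta^2&\le(w_1+w_2)\big(M_2^2(1-M_1)+M_1^2(1-M_2)\big)\tag{Cauchy--Schwarz}\\
&\le w\big(M_2(1-M_1)+(1-M_2)\big)\tag{since $M_i\le1$}\\
&=w(1-M_1M_2)\le w(1-M).
\end{align*}
This completes the induction.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:upper})]
We first check that $\Psi\le\sum_Pb^{|P|-2}\gamma(P)$ in each case. In case (a) we have $b\le1/5$, so $\kappa=1$ in Proposition~\ref{prop:induction}.

In the other two cases, every graph that enters a parallel composition has $\Delta=0$. In case (b) these graphs are bundles, for which $p_+=p_-=1$. In case (c), applying the output involutions to the edges at $u$ exchanges the rows of $Z$, and hence exchanges $F_+$ and $F_-$. So Lemmas~\ref{lem:parallel} and~\ref{lem:series} give $\Psi\le\Psi_1+\Psi_2$ and $\Psi\le b\Psi_1\Psi_2$ respectively, and the bound follows by induction.

Now apply the inequality $\IKL\le4\psi$ of Proposition~\ref{prop:table} to each posterior. The joint probabilities of the terminal spins and the output $y$ form the table $(\pi_a\pi_cZ_{ac}(y))$. Its value of $\psi$ is $\frac{b^2}4\psi(Z(y))$. Since $\psi$ is homogeneous of degree one,
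\begin{equation}\label{eq:KLPsi}
\IKL(G)\le b^2\,\Psi .
\end{equation}
This proves the first inequality in \eqref{eq:upper}. The second inequality, and its improvement in case (c), follow from Proposition~\ref{prop:path}.

It remains to bound $I_2$ on a multipath with $n$ vertices. Merge each bundle into one edge. By Lemma~\ref{lem:parallel}, the value of $\gamma$ for a merged edge is at most the sum over its bundle. On the resulting path, an output has probability at most $(b\sqrt r)^n\prod_e\bar Q_e$ by \eqref{eq:W}. Its posterior has Chi-squared information at most $\prod_e\theta_e^2$, by Propositions~\ref{prop:table} and~\ref{prop:series}. Hence
\[
I_2(G)\le(b\sqrt r)^n\sum_{P\in\cP_G}\gamma(P)\le r^{2n}\sum_{P\in\cP_G}I_2(P),
\]
where the last step is Proposition~\ref{prop:path}.
\end{proof}

The argument for case (c) only needs the edges at one terminal of each parallel part to be symmetric. It therefore proves \eqref{eq:upper}, for every $\delta$, on the tied trees of \cite{AB19}. These are trees with arbitrary channels whose leaves are joined to $v$ by noiseless edges.

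\section{Future directions}

\paragraph{Weak bias and asymmetric channels.}
For $1/100<\delta<1/2$, Corollary~\ref{cor:exact} leaves a gap of at most a factor $4$ on general series-parallel graphs. In our induction the only loss is in the estimate of $\Delta$ in Lemma~\ref{lem:series}.

\begin{conjecture}
Inequality \eqref{eq:upper} holds on all series-parallel graphs, with arbitrary channels, for every $0<\delta<1/2$.
\end{conjecture}

\paragraph{The Chi-squared information beyond multipaths.}
For biased spins $I_2$ and $\IKL$ are not comparable up to constants, as Lemma~\ref{lem:rigid} and Theorem~\ref{thm:upper} show on a noiseless path. Our upper bound for $I_2$ covers only multipaths. Is $r^2$ admissible for $I_2$ on all series-parallel graphs?

\paragraph{Other classes of graphs.}
On general graphs, the optimal factor for $\IKL$ lies between $r^{3/2}$ and $r^2+r$, and we do not know its exponent as $r\to\infty$. In the other direction, our examples use parallel edges. Subdividing them adds biased spins and changes the posterior, so simple graphs might admit a smaller factor.

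\appendix

\section{Properties of two-by-two tables}\label{app:tables}

For a nonnegative table $T=(T_{ac})_{a,c=\pm}$, define
\[
F_+=\sqrt{T_{++}T_{--}},\quad F_-=\sqrt{T_{+-}T_{-+}},\quad
S=\frac{F_++F_-}2,\quad D=\frac{F_+-F_-}2,\quad t=\frac DS,\quad\psi=\frac{D^2}S,
\]
with $t=\psi=0$ when $S=0$. Then $\det T=4SD$. Multiplying one row or one column by $x>0$ leaves $t$ unchanged and multiplies the other five quantities by $\sqrt x$. Write $T_{a\cdot}$ and $T_{\cdot c}$ for the row and column sums. By Cauchy--Schwarz,
\begin{equation}\label{eq:margins}
\sqrt{T_{+\cdot}T_{-\cdot}}\ge2S,\qquad\sqrt{T_{\cdot+}T_{\cdot-}}\ge2S .
\end{equation}
All posteriors in this note have positive row and column sums, because $X$ and $-X$ have the same likelihood.

\begin{proposition}\label{prop:table}
Let $T$ be the law of a pair of nonconstant spins $(U,V)$. Then $\Cov(U,V)=4\det T$, and
\[
\tfrac12\Cov(U,V)^2\le\IKL(U;V)\le I_2(U;V)=\frac{(\det T)^2}{T_{+\cdot}T_{-\cdot}T_{\cdot+}T_{\cdot-}}\le t^2 .
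\]
Moreover, $\Cov(U,V)^2\le I_2(U;V)$ and $\IKL(U;V)\le4\psi$.
\end{proposition}

\begin{proof}
We have $T_{ac}-T_{a\cdot}T_{\cdot c}=ac\det T$. This gives the formulas for the covariance and for $I_2$. The three displayed inequalities are Pinsker's inequality, the bound $\ln x\le x-1$, and \eqref{eq:margins}. The denominator is at most $1/16$, so $\Cov^2\le I_2$.

For the last claim, let $H(m)$ be the entropy of a spin with mean $m$. Then $H''(m)=-(1-m^2)^{-1}$, while $\sqrt{1-m^2}$ has second derivative $-(1-m^2)^{-3/2}$. So $\sqrt{1-m^2}-H(m)$ is concave. Jensen's inequality for the random variable $\EE[V|U]$ gives
\[
\IKL(U;V)\le2(\alpha-\beta),\qquad
\alpha=\sqrt{T_{\cdot+}T_{\cdot-}},\qquad
\beta=\sqrt{T_{++}T_{+-}}+\sqrt{T_{-+}T_{--}} .
\]
Expanding shows that $\alpha^2-\beta^2=4D^2$, and $\alpha\ge2S$ by \eqref{eq:margins}. Hence $\alpha-\beta\le2\psi$.
\end{proof}

The number $|t|$ is Birkhoff's contraction coefficient of the matrix $T$ \cite{Bir}, and its submultiplicativity is classical. The same computation handles $\psi$.

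\begin{proposition}\label{prop:series}
If $T=T_1\diag(\pi)T_2$, then $|t|\le|t_1t_2|$ and $\psi\le b\,\psi_1\psi_2$. In particular, the table of a path has $|t|\le\prod_e|\theta_e|$.
\end{proposition}

\begin{proof}
Write $A=T_1$ and $A'=T_2$. Then
\[
T_{++}=\pi_+A_{++}A'_{++}+\pi_-A_{+-}A'_{-+},\qquad
T_{--}=\pi_-A_{--}A'_{--}+\pi_+A_{-+}A'_{+-}.
\]
By Cauchy--Schwarz, $F_+(T)\ge\frac b2\big(F_+(A)F_+(A')+F_-(A)F_-(A')\big)$. In the same way, $F_-(T)\ge\frac b2\big(F_+(A)F_-(A')+F_-(A)F_+(A')\big)$. Adding gives $S\ge bS_1S_2$. Multiplicativity of the determinant gives $SD=b^2S_1D_1S_2D_2$. If this vanishes, then $t=\psi=0$. Otherwise use $t=SD/S^2$ and $\psi=(SD)^2/S^3$. A single edge has $t=\theta_e$, which gives the last statement.
\end{proof}

\begin{proposition}\label{prop:path}
For a path $P$ on $n$ vertices with arbitrary channels,
\[
\min\{I_2(P),\,2\IKL(P)\}\ge\big(b\,r^{-3/2}\big)^n\gamma(P).
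\]
If the channels are symmetric, the right side can be replaced by $b^{4n}\gamma(P)$.
\end{proposition}

\begin{proof}
Assume $\gamma(P)>0$. Let $T=\Pi K_1\Pi\cdots K_{n-1}\Pi$, where $\Pi=\diag(\pi)$ and $(K_i)_{ac}=1+\theta_iac$. Then $\det T=\frac14b^{2n}\prod_i\theta_i$. The output has probability $W\prod_i\bar Q_i$, where
\begin{equation}\label{eq:W}
W=\sum_{a,c}T_{ac}=\sum_{x\in\{\pm1\}^n}\prod_{i=1}^n\pi_{x_i}\prod_{i=1}^{n-1}(1+\theta_ix_ix_{i+1})\le(2\pi_+)^n=(b\sqrt r)^n .
\end{equation}
For the inequality, bound each $\pi_{x_i}$ by $\pi_+$; the remaining sum equals $2^n$. The posterior covariance of the terminal spins is $4\det T/W^2$. Therefore
\[
\EE\big[\Cov(X_u,X_v\mid Y_{E(P)})^2\big]=b^{4n}\sum_y\frac{\prod_i\bar Q_i\theta_i^2}{W^3}=b^{4n}\gamma(P)\,\EE'[W^{-3}],
\]
where under $\EE'$ the outputs are independent with laws $\bar Q_i\theta_i^2/\gamma_i$. The first claim follows from \eqref{eq:W} and Proposition~\ref{prop:table}. For symmetric channels $\EE'\theta_i=0$, so $\EE'W=1$, and Jensen's inequality gives $\EE'[W^{-3}]\ge1$.
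\end{proof}

\begin{lemma}\label{lem:mixture}
Let $L_+,L_-$ be probability vectors and let $\nu,\nu'$ be laws on $\{\pm1\}$. Put $\sigma=\big(\sqrt{\nu_+\nu'_-}-\sqrt{\nu_-\nu'_+}\big)^2$. Then
\[
1-B\big(\nu_+L_++\nu_-L_-,\ \nu'_+L_++\nu'_-L_-\big)\le\sigma\,\big(1-B(L_+,L_-)\big).
\]
\end{lemma}

\begin{proof}
The pointwise product of the two mixtures is
\[
\Big(\sqrt{\nu_+\nu_+'}\,L_++\sqrt{\nu_-\nu_-'}\,L_-\Big)^2+\sigma L_+L_- ,
\]
and $B(\nu,\nu')^2=1-\sigma$. By the triangle inequality in $\mathbb R^2$, the affinity of the mixtures is at least $\sqrt{1-\sigma+\sigma B(L_+,L_-)^2}$. By concavity of the square root, this is at least $1-\sigma+\sigma B(L_+,L_-)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:exact}}\label{app:cor}

Everything except the bound $\Lambda(\delta)\le4r^{3/2}$ follows directly from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

Suppose first that $b\le1/2$. Then $\kappa\le4$ in Proposition~\ref{prop:induction}, so \eqref{eq:KLPsi} gives $\IKL(G)\le\sum_P(4b)^{|P|}\gamma(P)$. By Proposition~\ref{prop:path}, the factor $4r^{3/2}$ is admissible.

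For $b\ge1/2$ we use Theorem~2 of \cite{PW20}. For independent binary spins on any graph, it bounds $\IKL(G)$ by $\ln2$ times the probability that $u$ and $v$ are connected when each edge $e$ is open independently with probability $\eta(Q_e)$. Here $\eta$ is the strong data-processing constant. For a binary-input channel it is given by \cite[Appendix~A]{PW20}
\[
\eta(Q_e)=\sup_{|m|<1}\ \sum_y\bar Q_e(y)\,\frac{(1-m^2)\,\theta_e(y)^2}{1+m\,\theta_e(y)} .
\]
Since $1+m\theta\ge1-|m|$, we have $\eta(Q_e)\le2\gamma_e$. A union bound gives $\IKL(G)\le\sum_P2^{|P|}\gamma(P)$. By Proposition~\ref{prop:path}, the factor
\[
\frac2b\,r^{3/2}=r^2+r
\]
is admissible on all graphs, for every $\delta$. When $b\ge1/2$ it is at most $4r^{3/2}$. \qed

\end{document}
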